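# A Short Convergence Proof for the Subspace Search Method for a Class of Least Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wei's subspace search method splits a sign-constrained least squares problem into $p\ge 2$ independent subproblems and combines their solutions with a fixed steplength $\alpha$. Its convergence theorem says that, for $0<\alpha<1/(p-1)$, the block corrections to the residual tend to zero and every accumulation point is a solution. We prove this from one elementary inequality, used twice. The proof needs no approximating function, no multipliers and no rank assumption, and it works for $0<\alpha<2/p$. It also avoids a step of the original proof that can fail for rank-deficient blocks.

*Key words:* Subspace search method, Constrained least squares, Block Jacobi iteration, Convergence proof.

## 1. Introduction

Given $A\in R^{m\times t}$, $B\in R^{m\times q}$ and $b\in R^m$, we study the problem

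$$\min\ r(x,y)=\tfrac12\|Ax+By-b\|^2\quad \text{s.t.}\quad x\ge 0. \tag{1.1}$$

It contains nonnegative data fitting and the primal-dual conditions of linear programming as special cases.

Wei [12] proposed to split the unknowns into $p$ blocks, minimize over each block separately, and move a fraction $\alpha$ of the way to the resulting point. This is the diagonal quadratic approximation method of Mulvey and Ruszczyński [6, 9] applied to (1.1); see [11, Section 4]. The main result of [12] is its Theorem 3.4, which asserts convergence for $0<\alpha<1/(p-1)$. The proof there builds a separable approximation of $r$ and estimates its decrease with Kuhn–Tucker multipliers. It then transfers the estimate to the damped step and bounds the approximation error. Finally, it identifies a limit of the iterates with a limit of the subproblem solutions. This identification can fail if a block has dependent columns (Example 4.3).

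Two later analyses are close to this one. Lee and Park [5] treat the same iteration with $\alpha=1/p$ for a constrained least squares problem from imaging. They obtain an $O(1/k)$ rate by tracking a Bregman distance to a minimizer. Salzo [10] develops a general theory of relaxed forward-backward methods, based on quasi-Fejér sequences. When the images of the blocks are taken as variables, Wei's method becomes a relaxed gradient projection method. His theorem can then be deduced from that theory, even for $\alpha<2/p$, so we claim no novelty for this range.

In this paper we give a direct proof of Wei's theorem. Its outline, a descent estimate followed by a limit in a variational inequality, is classical for gradient projection [1, Section 3.3]. The simplification comes from writing the optimality condition of a subproblem so that its solution appears only through the change it makes in the residual. Tested at the current iterate, this condition shows that the changes tend to zero. Tested at a fixed feasible point, it shows that accumulation points are optimal. The approximation, its error bound and the three lemmas of [12] are then unnecessary. So are the distance estimates of [5, 10] and the continuity of the iteration map used in [1].

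Section 2 recalls the algorithm, and Section 3 contains the whole proof. Section 4, on which the proof does not depend, gives two supplements and two examples.

## 2. Description of the Algorithm

Partition the columns as $A=(A_1,\dots,A_{l_1})$ and $B=(B_1,\dots,B_{l_2})$, where $p=l_1+l_2\ge2$. Call these $p$ blocks $M_1,\dots,M_p$, and write $z=(x,y)=(z_1,\dots,z_p)$ accordingly. The feasible set is $C=C_1\times\cdots\times C_p$, where $C_i$ is a nonnegative orthant for $i\le l_1$ and a whole space otherwise. Put

$$\rho(z)=b-\sum_{i=1}^p M_iz_i,\qquad\text{so that}\qquad r(z)=\tfrac12\|\rho(z)\|^2 .$$

**Algorithm A** ([12]). Choose $z^0\in C$ and $\alpha\in(0,1)$. For $k=0,1,\dots$, let $\rho^k=\rho(z^k)$ and perform two steps.

(i) For each $i$, let $\hat z_i^k$ be any solution of

$$\min\ \tfrac12\|\rho^k-M_i(w_i-z_i^k)\|^2\quad\text{s.t.}\quad w_i\in C_i. \tag{2.1}$$

(ii) Set $z^{k+1}=z^k+\alpha(\hat z^k-z^k)$.

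The problems (2.1) are $(P_1)$ and $(P_2)$ of [12]. They have solutions, as does (1.1), because a finitely generated cone is closed [8, Theorem 19.1]. The iterates stay in $C$ by convexity. We define the residual corrections

$$u_i^k=M_i(\hat z_i^k-z_i^k),\qquad\text{so that}\qquad \rho^{k+1}=\rho^k-\alpha\sum_{i=1}^p u_i^k. \tag{2.2}$$

In practice one stops when $\max_i\|u_i^k\|\le\varepsilon$. This test only truncates the sequence, so we analyze the iteration without it.

## 3. Convergence Results

**Lemma 3.1.** *For all $k$, all $i$ and all $w\in C$,*

$$\langle \rho^k-u_i^k,\ M_i(w_i-z_i^k)-u_i^k\rangle\le 0. \tag{3.1}$$

*Proof.* At the feasible point $\hat z_i^k+\tau(w_i-\hat z_i^k)$, where $0\le\tau\le1$, the objective of (2.1) equals

$$\tfrac12\big\|\rho^k-u_i^k-\tau\,[M_i(w_i-z_i^k)-u_i^k]\big\|^2 .$$

This is least at $\tau=0$, so its derivative there is nonnegative, which is (3.1). $\square$

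Since $1/(p-1)\le 2/p\le 1$, the following statement contains [12, Theorem 3.4].

**Theorem 3.2.** *Let $z^0\in C$ and $0<\alpha<2/p$, and let $z^k,\hat z^k$ be generated by Algorithm A. Then*

$$\lim_{k\to\infty}M_i(\hat z_i^k-z_i^k)=0,\qquad i=1,\dots,p, \tag{3.2}$$

*and every accumulation point of $\{z^k\}$ solves (1.1). If $\hat z^{k_0}=z^{k_0}$ for some $k_0$, then $z^{k_0}$ solves (1.1).*

*Proof.* Taking $w=z^k$ in (3.1) gives $\langle\rho^k,u_i^k\rangle\ge\|u_i^k\|^2$. The Cauchy–Schwarz inequality gives $\|\sum_i u_i^k\|^2\le p\sum_i\|u_i^k\|^2$. Squaring (2.2), we therefore obtain

$$\|\rho^{k+1}\|^2\le\|\rho^k\|^2-\alpha(2-p\alpha)\sum_{i=1}^p\|u_i^k\|^2. \tag{3.3}$$

Hence $\sum_k\sum_i\|u_i^k\|^2<\infty$, and (3.2) follows.

Now let $z^k\to z^*$ along a subsequence, so that $z^*\in C$, and fix $w\in C$. Since $u_i^k\to0$, the limit of (3.1) is

$$\langle\rho(z^*),\,M_i(w_i-z_i^*)\rangle\le0. \tag{3.4}$$

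Summing over $i$ gives $\langle\rho(z^*),\rho(z^*)-\rho(w)\rangle\le0$. By Cauchy–Schwarz, $\|\rho(z^*)\|\le\|\rho(w)\|$, so $z^*$ solves (1.1).

If $\hat z^{k_0}=z^{k_0}$, then every $u_i^{k_0}$ vanishes, and (3.1) is already (3.4) with $z^*=z^{k_0}$. $\square$

## 4. Modification of the Algorithm and Further Results

Section 4 of [12] takes $\alpha=1/p$ and adds a second-order term to each subproblem, without giving a formula for that term. Our proof covers uniformly bounded positive semidefinite terms.

**Theorem 4.1.** *Add $\frac12\|L_i^k(w_i-z_i^k)\|^2$ to the objective of (2.1), where the matrices $L_i^k$ are uniformly bounded. Then Theorem 3.2 holds for the modified algorithm.*

*Proof.* Put $v_i^k=L_i^k(\hat z_i^k-z_i^k)$. Differentiating as in Lemma 3.1 gives (3.1) with the right side replaced by

$$\langle v_i^k,\ L_i^k(w_i-z_i^k)-v_i^k\rangle. \tag{4.1}$$

With $w=z^k$ we get $\langle\rho^k,u_i^k\rangle\ge\|u_i^k\|^2+\|v_i^k\|^2$. The right side of (3.3) thus gains the term $-2\alpha\sum_i\|v_i^k\|^2$, and both $u_i^k$ and $v_i^k$ tend to zero. For fixed $w$, the quantity (4.1) tends to zero along any convergent subsequence of $\{z^k\}$, and it vanishes if $\hat z^k=z^k$. So (3.4) holds in both cases, and the proof ends as before. $\square$

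We return to Algorithm A. A third test point in (3.1) gives information even when there is no accumulation point. The next proof adds a squared distance to the objective, a device used in [2, 3, 4, 5]. It tests on the segment towards a minimizer, as in [7]. The conclusions can also be derived from [10].

**Theorem 4.2.** *Under the assumptions of Theorem 3.2, $r(z^k)-r^*=O(1/k)$, where $r^*$ is the optimal value of (1.1). If in addition each $M_i$ has full column rank, then $\{z^k\}$ converges to a solution.*

*Proof.* Let $z^*$ be any solution, and choose $\theta\in(0,1]$ with $\alpha(p+\theta)\le2$. Put

$$e_i^k=M_i(z_i^*-z_i^k),\qquad E_k=\|\rho^k\|^2+\theta\sum_i\|e_i^k\|^2 .$$

For $w=z^k+\theta(z^*-z^k)$, inequality (3.1) reads

$$\langle\rho^k+\theta e_i^k,u_i^k\rangle\ge\|u_i^k\|^2+\theta\langle\rho^k,e_i^k\rangle .$$

We have $e_i^{k+1}=e_i^k-\alpha u_i^k$ and $\sum_ie_i^k=\rho^k-\rho(z^*)$. Together with (2.2), this gives

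$$\begin{aligned}
E_k-E_{k+1}&\ge 2\alpha\sum_i\langle\rho^k+\theta e_i^k,u_i^k\rangle-\alpha^2(p+\theta)\sum_i\|u_i^k\|^2\\
&\ge2\alpha\theta\,\langle\rho^k,\rho^k-\rho(z^*)\rangle\ \ge\ 2\alpha\theta\,(r(z^k)-r^*).
\end{aligned}$$

By (3.3), $r(z^k)$ is nonincreasing, so summation yields $2\alpha\theta k\,(r(z^k)-r^*)\le E_0$.

If each $M_i$ has full column rank, then $E_k\le E_0$ shows that $\{z^k\}$ is bounded. By Theorem 3.2 we may take $z^*$ to be one of its accumulation points. Then $E_k-2r^*$ is nonincreasing and tends to zero along a subsequence, hence along the whole sequence. It is at least $\theta\sum_i\|e_i^k\|^2$, so $z^k\to z^*$. $\square$

**Example 4.3** (dependent columns). Take $l_1=l_2=1$, $\alpha=\frac12$, $b=0$, $x^0=0$, $y^0=1$ and

$$A=\begin{pmatrix}1&-1\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix}.$$

Step (i) gives $\hat y^k=0$ and allows $\hat x^k=(c_k,c_k)^T$ for any $c_k\ge0$. Thus $y^k=2^{-k}$ and $x^k=(a_k,a_k)^T$, with $a_{k+1}=(a_k+c_k)/2$.

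If $c_k$ runs through $1,0,1,0,\dots$, then $x^{2j}\to(\frac13,\frac13)^T$, whereas $\hat x^{2j}=(1,1)^T$. So (3.2) does not force the two limits to agree, although the last step of the proof in [12] infers that it does.

If instead $c_k=a_k+1$, then $a_k=k/2$ and there is no accumulation point. The existence of one therefore cannot be added to Theorem 3.2.

**Example 4.4** (the steplength bound). Take $m=1$, $M_i=(1)$ for all $i$, $b=p$, $\alpha=2/p$ and $z_i^0=1-1/p$. Steps (i) and (ii) give

$$\hat z_i^0=2-\tfrac1p,\qquad z_i^1=1+\tfrac1p,\qquad \hat z_i^1=\tfrac1p,\qquad z_i^2=z_i^0 .$$

The residual alternates between $1$ and $-1$, although $r^*=0$. Hence, for every $p\ge2$, Theorem 3.2 does not extend to $\alpha=2/p$.
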